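# On the error of the leveling process for sums of more than two functions

Claude

*Autonomous unpublished manuscript*

**1. The problems.** Let $S=S_1\times\cdots\times S_k$ be a product of nonempty sets, and give the bounded real functions on $S$ the supremum norm. We call the indices $1,\dots,k$ *variables*. A *pattern* is a list $T_1,\dots,T_l$ of $l\ge2$ sets of variables, none contained in another. Write $E_jp$ for the coordinates of $p\in S$ that belong to $T_j$. A *sum* is a function $s(p)=f_1(E_1p)+\cdots+f_l(E_lp)$, and $\mu[z]$ is the infimum of $\|z-s\|$ over all sums.

The leveling process of Diliberto and Straus [1] applies to $z$, in cyclic order, the operators

$$\Lambda_jz(p)=z(p)-\tfrac12\Big[\sup_{E_jq=E_jp}z(q)+\inf_{E_jq=E_jp}z(q)\Big].$$

The norms of the resulting functions $z_n$ decrease to a limit $M[z]\ge\mu[z]$. Equality is proved in [1] for two summands and asserted for all patterns. The general assertion is false. Aumann [2] and Medvedev [4] refuted it for more than two summands of one variable (see also [5]). Aumann [3] also found that a function unchanged by leveling need not have least norm for the *triangular pattern* $f(x,y)+g(y,w)+h(w,x)$. On finite sets the process does converge to a fixed point, by a theorem of Voráček and Werner [6].

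These results do not say how much too large $M[z]$ can be, and we know of no earlier bound for it in terms of $\mu[z]$ when $l>2$.

*Problem* (A): For which patterns is there a constant $C$ with $M[z]\le C\mu[z]$ for all $z$, and what is the least one?

*Problem* (B): For $N\ge2$, let $\rho_N\le\infty$ be the least such constant when every $S_i$ has at most $N$ elements. How does $\rho_N$ grow?

We show that there are exactly three kinds of pattern. For the first, the constant is $l-1$. For the second, $\rho_N$ is unbounded but grows at most like a power of $\log N$; the triangular pattern has $\rho_N=\log_2N+O(1)$. For the third, leveling can fail to reduce the norm of a function that is itself a nonzero sum.

**2. The role of traps.** A *signed point* is a pair $(p,\sigma)$ with $p\in S$ and $\sigma=\pm1$. Its *$j$-partners* are the signed points $(q,-\sigma)$ with $E_jq=E_jp$. A *trap* is a nonempty set $P$ of signed points, each of which has a $j$-partner in $P$ for every $j$. This is a form of the local consistency condition used in the study of coordinate descent [7].

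We call $(s,P)$ an *$(A,\eta)$-pair* if $s$ is a sum, $P$ is a trap, and

$$\|s\|\le A,\qquad \sigma s(p)\ge A-\eta\quad\text{for }(p,\sigma)\in P.$$

The next two lemmas reduce our problems to estimates for $A/\eta$.

LEMMA 1. *Suppose there is an $(A,\eta)$-pair on a finite $S$, with $\eta<A$. Then there is a function $z$ on $S$, and also a continuous function $z$ on the unit cube, with*

$$M[z]=\|z\|>0,\qquad \mu[z]\le\frac{\eta}{2A-\eta}\,M[z].$$

*If $\eta=0$, then $z$ is a sum.*

*Proof.* Put $B=A-\eta$, and let $z$ be $s$ truncated at $\pm B$. Every fiber of an $E_j$ through a point of $P$ carries both values $\pm B$ at points of $P$. Leveling therefore never changes these values, and $M[z]=B$. Comparing $z$ with the sum $2Bs/(A+B)$ gives $\mu[z]\le B(A-B)/(A+B)$.

For the cube, first place each $S_i$ in $[0,1]$ and interpolate $s$ piecewise linearly in each variable, keeping it constant beyond the extreme nodes. This gives a continuous sum of the same norm. ∎

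LEMMA 2. *Let $z$ be bounded, $d\ge1$ and $\epsilon>0$. There are a sum $s$ and nonempty sets of signed points $P_0\subset\cdots\subset P_d$ such that each element of $P_i$ $(i<d)$ has a $j$-partner in $P_{i+1}$ for every $j$, and*

$$\|s\|\le M[z]+\mu[z]+\epsilon,\qquad \sigma s(p)\ge M[z]-\mu[z]-\epsilon\quad\text{on }P_d.$$

*Proof.* We use the backward estimate of [1], which is valid for every pattern. Write $M=M[z]$, $\delta=2^{-dl-1}\epsilon$ and $\delta_h=(2^{h+1}-1)\delta$. Choose $n$ with $\|z_{n-dl}\|\le M+\delta$, and put

$$W_h=\{(p,\sigma):\sigma z_{n-h}(p)>M-\delta_h\}\qquad(0\le h\le dl).$$

The set $W_0$ is nonempty. Let $(p,\sigma)\in W_h$ with $h<dl$, and write $z_{n-h}=\Lambda_ju$, where $u=z_{n-h-1}$. Let $m\pm r$ be the supremum and infimum of $u$ on the $E_j$-fiber through $p$. Then $r>M-\delta_h$ and $|m|+r\le M+\delta$, so $|m|<\delta+\delta_h$. Hence both $\sigma u(p)$ and the supremum of $-\sigma u$ on the fiber exceed $M-\delta_{h+1}$. Thus $W_{h+1}$ contains $(p,\sigma)$ and one of its $j$-partners.

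Take $P_i=W_{il}$ and $s=z_{n-dl}-e$, where $e$ differs from $z$ by a sum and $\|e\|\le\mu[z]+\delta$. ∎

If $S$ is finite and $d=2|S|$, two consecutive $P_i$ coincide and form a trap. Letting $\epsilon\to0$, we obtain:

(1) *If $2A\le K\eta$ for every pair on sets $S_i$ of at most $N$ elements, then $\rho_N\le K-1$.*

**3. The classification theorem.** A *join graph* is a connected graph on $\{1,\dots,l\}$ in which, for each variable, the vertices $j$ whose sets $T_j$ contain it span a connected or empty subgraph. A pattern is *acyclic* if it has a join graph that is a tree. This class is familiar from the work of Vorob'ev [8] and of Beeri, Fagin, Maier and Yannakakis [9].

A *block* of a graph is a bridge or a maximal 2-connected subgraph. Deleting the edges of a block $H$ leaves one component for each vertex $h\in H$, called the *branch* of $h$. Let $U_h$ be the union of the $T_j$ in that branch. In a join graph,

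$$U_h\cap U_{h'}\subset T_h\cap T_{h'}\qquad(h\ne h').\tag{2}$$

By a *cactus* we mean a join graph whose blocks are edges and triangles. For a triangle $\Delta=abc$, let $V_\Delta$ consist of the variables lying in at least two of $T_a,T_b,T_c$, and $D_\Delta$ of those lying in all three. The variables of $V_\Delta\setminus D_\Delta$ fall into three *classes*, according to which of the three sets omits them.

A family $\mathcal F$ of other triangles *ties* $\Delta$ if there is a sequence of variables outside $D_\Delta$ that begins and ends in different classes of $\Delta$, with each two consecutive terms lying in a common $V_\Gamma$, $\Gamma\in\mathcal F$. A *knot* is a nonempty family of triangles, each tied by the others. A pattern is *tame* if it has a cactus with no knot.

For example, the triangular pattern is tame. The pattern $12,13,23,14,24$ has a cactus made of two triangles with common vertex $12$, and these form a knot.

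THEOREM 1.

(a) *If the pattern is acyclic, then $M[z]\le(l-1)\mu[z]$ for every bounded $z$, and $\rho_N=l-1$ for all $N\ge2$.*

(b) *If it is tame but not acyclic, and has a cactus with $t$ triangles and no knot, then*

$$\log_2N-2<\rho_N\le C(\log_2N)^t,$$

*where $C$ depends only on the pattern.*

(c) *If it is not tame, there is a sum $z$ on finite sets with $M[z]=\|z\|>0$. Hence $\rho_N=\infty$ for large $N$.*

*For continuous functions on the unit cube, the least constant in Problem* (A) *is $l-1$ in case* (a), *and no constant exists in the other cases.*

THEOREM 2. *For the triangular pattern, $\log_2N-2<\rho_N<\log_2N+4$.*

COROLLARY. *Let the pattern consist of all $r$-element sets of variables, $1\le r<k$. If $r=1$, the least constant is $k-1$. If $(k,r)=(3,2)$, Theorem 2 applies. In every other case there is a continuous sum $z$ with $M[z]=\|z\|>0$.*

The proofs occupy §§4–7. All our examples come from Lemma 1, so the statements about continuous functions need no separate argument.

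**4. The acyclic case.** Starting from any vertex of the tree, number the vertices so that each $j>1$ is adjacent to an earlier vertex $j'$. The conclusions of §2 do not depend on the numbering.

LEMMA 3. *Suppose $E_jq_j=E_jp$ for $j=1,\dots,l$. Then there are points $r_2,\dots,r_l$ such that, for every $i$, the lists*

$$E_iq_1,\dots,E_iq_l\qquad\text{and}\qquad E_ip,E_ir_2,\dots,E_ir_l$$

*agree up to order.*

*Proof.* Put $u_1=q_1$, and suppose $u_{j-1}$ agrees with $p$ on $T_1\cup\dots\cup T_{j-1}$. Delete the edge $jj'$, and exchange between $u_{j-1}$ and $q_j$ all coordinates in $U_j$. Call the resulting points $u_j$ and $r_j$ respectively.

For $i$ in the branch of $j$, the two $E_i$-projections are exchanged. For $i$ in the other branch they are unchanged, by (2), since both points agree with $p$ on $T_j\cap T_{j'}$. In particular, $u_j$ agrees with $p$ on $T_1\cup\dots\cup T_j$. At the end, $u_l$ has the same projections as $p$. ∎

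*Proof of Theorem 1(a).* Take $s$ and $P_i$ from Lemma 2, and put $A=M[z]+\mu[z]+\epsilon$ and $B=M[z]-\mu[z]-\epsilon$. Let $Q_i$ consist of the points $p$ such that, for every $j$, some point of $P_i$ has the same $E_j$-projection as $p$. Put $a_i=\sup_{Q_i}|s|$.

Given $p\in Q_i$ with $i<d$, choose $\sigma$ so that $\sigma s(p)=-|s(p)|$. For each $j$ there is $(q_j,\sigma)\in P_{i+1}$ with $E_jq_j=E_jp$. The points $r_j$ of Lemma 3 lie in $Q_{i+1}$. Since $s$ is a sum,

$$lB\le\sum_j\sigma s(q_j)=\sigma s(p)+\sum_{j\ge2}\sigma s(r_j)\le-|s(p)|+(l-1)a_{i+1}.$$

Hence $lB\le(l-2)A+a_{i+1}-a_i$. Averaging over $i$ gives $lB\le(l-2)A+A/d$. Letting $d\to\infty$ and $\epsilon\to0$, we get $M[z]\le(l-1)\mu[z]$.

For the lower bound we may assume $l\ge3$. Take $S_i=\{\pm1\}$, $f_j=\prod_{i\in T_j}x_i$ and $s=\sum f_j$. Each $T_j$ with $j>1$ contains a variable lying in no earlier set, since otherwise $T_j\subset T_{j'}$. So with the coordinates in $T_1$ fixed, we can give $f_2,\dots,f_l$ any signs in turn. Any vertex can be numbered first, so the signed points with $\sigma s(p)\ge l-2$ form a trap. This is an $(l,2)$-pair, and Lemma 1 gives the ratio $l-1$. ∎

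**5. The triangular case.** In this section the sums are $s=f(x,y)+g(y,w)+h(w,x)$. Our example averages the usual orientation cocycle of the circle along the doubling map.

LEMMA 4. *For $L\ge3$ there is a $(1,2/L)$-pair on sets of $2^L-1$ elements.*

*Proof.* Let $\psi$ be the odd function of period 1 with $\psi(\theta)=1-2\theta$ for $0<\theta<1$. If $\theta_1+\theta_2+\theta_3$ is an integer, then $\sum\psi(\theta_i)$ is $0$ or $\pm1$. For residues $u$ modulo $q=2^L-1$, put

$$\Phi(u)=\frac1L\sum_{a=0}^{L-1}\psi(2^au/q).$$

Then $\Phi$ is odd, $\Phi(2u)=\Phi(u)$, and $\Phi(1)=1-2/L$. The sum

$$s=\Phi(y-x)+\Phi(w-y)+\Phi(x-w)$$

has norm at most 1. Let $P$ consist of the signed points $(p,\sigma)$ whose three differences are, in some order, $\sigma2^a,\ \sigma2^a,\ -\sigma2^{a+1}$ for some $a$. On $P$ we have $\sigma s=1-2/L$. Because $2^L\equiv1$, each residue $\pm2^a$ occurs in each position for both signs $\sigma$. Hence $P$ is a trap. ∎

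LEMMA 5. *On sets of at most $N$ elements, every $(A,\eta)$-pair satisfies $2A\le(d+2)\eta$, where $d=\lceil\log_2 3N\rceil$.*

*Proof.* Regard the elements of $S_1,S_2,S_3$ as vertices of three colors, and consider walks that change color at every step. Set $\omega(x,y)=f(x,y)$, $\omega(y,w)=g(y,w)$, $\omega(w,x)=h(w,x)$, and $\omega(v,u)=-\omega(u,v)$. Give the step $uv$ the *cost* $A-\omega(u,v)$. If $u,u',v$ have distinct colors, then

$$\operatorname{cost}(uu'v)-\operatorname{cost}(uv)=A-\big[\omega(u,u')+\omega(u',v)+\omega(v,u)\big].\tag{3}$$

The bracket is a value of $\pm s$, so deleting $u'$ does not increase the cost.

We claim that a closed walk using all three colors costs at least $2A$. This is clear for length 3. A longer such walk has three consecutive vertices of distinct colors. Delete the middle one if its color occurs elsewhere. If it does not, the other vertices alternate in color, and we delete its successor instead. In both cases (3) applies and all three colors survive. The claim follows by induction.

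Associate with $((x,y,w),+1)\in P$ the closed walk $xywx$, and with $((x,y,w),-1)\in P$ its reverse. Call the steps of these walks *critical*. For a critical step $uv$, a partner supplies a walk $vuu'v$. We may therefore *subdivide* $uv$ into the critical steps $uu'$ and $u'v$. By (3), this adds at most $\eta$ to the cost.

For any $n\ge3$, subdivision yields a closed walk of $n$ critical steps and cost at most $2A+n\eta$. If we subdivided all its steps $d$ times over, we would get $n2^d\ge3Nn$ positions, and some vertex would occupy $n$ of them. Each position is created by a chain of at most $d$ subdivisions. Perform only the subdivisions, at most $nd$ in number, needed for these $n$ positions.

Cut the walk at these positions into $n$ closed walks, and subdivide one step in each so that it uses all three colors. The claim gives

$$2An\le2A+n(d+2)\eta.$$

Now let $n\to\infty$. ∎

*Proof of Theorem 2.* By (1) and Lemma 5, $\rho_N\le d+1<\log_2N+4$. For $N\ge7$, Lemmas 1 and 4 with $L=\lfloor\log_2(N+1)\rfloor$ give $\rho_N\ge L-1>\log_2N-2$. For $N<7$ the lower bound follows from $\rho_N\ge1$. ∎

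We shall also need Lemma 5 with a variable bound in place of $A$.

LEMMA 6. *Let $s$ be a sum on sets of at most $N$ elements, and let $R=\alpha(x)+\beta(y)+\gamma(w)$. Suppose $|s|\le R$ everywhere and $\sigma s\ge R-\eta$ on a trap $P$. Then $|s|\le2(\log_2N+5)\eta$ at the points of $P$.*

*Proof.* Discard the coordinate values that do not occur in $P$. Fix $x$ and $x'$. Start from an element of $P$ with first coordinate $x$, and take partners that keep alternately the first two coordinates and the first and third. This gives signed points $((x,y_i,w_i),\sigma_i)\in P$.

The difference $s(x,y,w)-s(x',y,w)$ is a function of $y$ plus a function of $w$. Hence

$$\sum_{i=1}^n\sigma_i\big[s(x,y_i,w_i)-s(x',y_i,w_i)\big]$$

telescopes and stays bounded as $n\to\infty$. Each term is at least $\alpha(x)-\alpha(x')-\eta$, so $\alpha$ varies by at most $\eta$. The same holds for $\beta$ and $\gamma$. Thus $(s,P)$ is a $(\max R,4\eta)$-pair, and Lemma 5 applies. ∎

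**6. The tame case.** By (1), the following lemma gives the upper bound in Theorem 1(b). For the induction we allow $l=1$, and we allow inclusions among the $T_j$.

LEMMA 7. *Suppose $T_1,\dots,T_l$ have a cactus with $t$ triangles and no knot, and $|S_i|\le N$, where $N\ge2$. Then every $(A,\eta)$-pair satisfies $A\le C(\log_2N)^t\eta$, with $C$ depending only on $k$ and $l$.*

*Proof.* If $l=1$, then $s$ takes the same value at a point and at its partner, so $A\le\eta$. For $l>1$ we contract a block $H$, to be chosen below, and replace its sets by their union $T_H$. The result is a cactus for the shorter list, and $s$ is still a sum. By (2), each remaining triangle keeps its sets $V$ and $D$ and its classes, so there is still no knot.

We must enlarge $P$ to a trap for the shorter list. For each point $p$ of $P$ and each sign $\tau$, choose $(q_h,\tau)\in P$ with $E_hq_h=E_hp$, for every $h\in H$. By (2), there is a point $q$ that agrees with $q_h$ on $U_h$ for all $h$. Adjoin all these $(q,\tau)$ to $P$, obtaining $P'$. Since $q$ agrees with $p$ on $T_H$ and both signs occur, $P'$ has partners for $T_H$. For $j\notin H$ in the branch of $h$, a $j$-partner of $(q_h,\tau)$ is also one of $(q,\tau)$. So $P'$ is a trap.

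Let $V$ be the set of variables lying in at least two of the sets of $H$. Write $m\pm r$ for the maximum and minimum of $s$ when the coordinates in $V$ are fixed; thus $m$ and $r$ are functions of those coordinates. Split $s=\sum s_h$ according to the branches.

By (2), the sets $U_h\setminus V$ are disjoint and $U_h\cap V\subset T_h$. The value $\tau s_h(q_h)$ is within $\eta$ of its maximum over the coordinates in $U_h\setminus V$, for otherwise changing them would make $\tau s>A$. Hence $\tau s(q)\ge r(p)+\tau m(p)-3\eta$. Since $r(p)+|m(p)|\ge A-\eta$, we obtain

$$\tau s(q)\ge A-4\eta-2|m(p)|.\tag{4}$$

It remains to choose $H$ so that $m$ is small on $P$.

If the cactus has a bridge, take it as $H$. Then $V\subset T_h$, so $p$ and its $h$-partner have the same coordinates in $V$. Thus $|m(p)|\le\eta/2$, and the induction proceeds with $5\eta$ in place of $\eta$.

If there is no bridge, first replace $s$ by $\Lambda_l\cdots\Lambda_1s$. Each operator preserves the bound $A$ and changes the values on $P$ by at most half the current $\eta$. So we still have a pair, after multiplying $\eta$ by $(3/2)^l$.

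This replacement simplifies the summands. The components of the cactus with $j$ removed correspond to the triangles $\Gamma$ at $j$. When $E_jp$ is fixed, the parts of $s$ belonging to different components have disjoint free variables, so their midranges add. The midrange for $\Gamma$ depends only on the coordinates in $T_j\cap V_\Gamma$. Therefore $\Lambda_j$ replaces $f_j$ by a sum of functions of the sets $T_j\cap V_\Gamma$, and leaves the other summands alone. We now have

$$s=\sum_\Gamma s_\Gamma,$$

where $s_\Gamma$ is a sum of functions of the three sets $T_j\cap V_\Gamma$, $j\in\Gamma$.

Take as $H$ a triangle $\Delta$ that is not tied by the others. Fix the coordinates in $D_\Delta$ at their values for some point of $P$. Treat the three classes as single variables $x,y,w$, each with at most $N^k$ values.

Join two variables outside $D_\Delta$ if they lie in a common $V_\Gamma$ with $\Gamma\ne\Delta$. No component of this graph meets two classes. Hence $s-s_\Delta$ splits into three functions of disjoint sets of variables, containing $x$, $y$ and $w$ respectively. It follows that

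$$m=s_\Delta+m_1(x)+m_2(y)+m_3(w),\qquad r=r_1(x)+r_2(y)+r_3(w).$$

In particular, $m$ is a sum for the triangular pattern. The elements of $P$ with the given $D_\Delta$-coordinates project to a trap for that pattern. We have $|m|\le A-r$ everywhere, and $\sigma m\ge A-r-\eta$ on this trap. Lemma 6 gives

$$|m(p)|\le2(k\log_2N+5)\eta.$$

By (4), we have removed one triangle at the cost of a factor $O(\log_2N)$ in $\eta$. This completes the induction. ∎

**7. The remaining case.** Call a list of sets *separable* if, for some member $T_j$, the other members can be divided into two nonempty groups with no common variable outside $T_j$.

LEMMA 8. *Every pattern has a join graph $G$ in which each block is complete and its sets form an inseparable list.*

*Proof.* If the pattern is inseparable, take the complete graph. Otherwise apply induction to each group together with $T_j$, and glue the two graphs at $j$. ∎

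The next two constructions use parity systems of Tseitin's type. Atserias and Kolaitis [10] use such systems to obtain locally consistent relations that are not globally consistent.

LEMMA 9. *If $G$ has a block $H$ with $n\ge4$ vertices, there is an $(n-2,0)$-pair on finite sets.*

*Proof.* Work modulo $n-2$. Let $S_i$ consist of the vectors $(x_{ih})$ with sum zero, indexed by those $h\in H$ for which $i\in T_h$. Put

$$\lambda_h=e_h+\sum_{i\in T_h}x_{ih},$$

where one $e_h$ is 1 and the others are 0. Then $\sum\lambda_h=1$. Let $f_h$ be $1$ if $\lambda_h=0$, $-1$ if $\lambda_h=1$, and $0$ otherwise, and put $s=\sum_{h\in H}f_h$.

If $n-1$ of the $\lambda_h$ are 0, the last is 1 and $s=n-2$. If $n-1$ of them are 1, the last is 0 and $s=-(n-2)$. In all other cases $|s|\le n-2$. Let $P$ consist of the points of these two types, each with the sign of $s$. It contains the zero point.

Fix the coordinates in $T_h$. By inseparability, the other sets of $H$ are connected through variables outside $T_h$. Such a variable allows any amount to be transferred between the $\lambda$'s of two sets that contain it. So the other $\lambda$'s can be given any values with the correct total. Both types of point can therefore be reached, and $h$-partners exist. For $j\notin H$ in the branch of $h$, an $h$-partner is a $j$-partner, by (2). ∎

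If there is no such block, $G$ is a cactus. All three classes of each triangle $abc$ are then nonempty, since $T_b\cap T_c\subset T_a$ would make the triangle separable.

LEMMA 10. *If $G$ is a cactus with a knot, there is an $(A,0)$-pair on finite sets with $A>0$.*

*Proof.* Let $\mathcal F$ be a minimal knot, and let $\Delta=abc\in\mathcal F$. Take a shortest sequence $v_0,\dots,v_n$ by which the other members tie $\Delta$. Its interior terms lie outside $V_\Delta$. Join two members of $\mathcal F\setminus\{\Delta\}$ when their sets $V$ share a variable outside $V_\Delta$. Let $\mathcal F'$ be the component containing the triangles used by this sequence.

Then $\mathcal F'\cup\{\Delta\}$ is a knot. Indeed, consider a sequence tying some $\Gamma\in\mathcal F'$. Each maximal run of steps through triangles outside $\mathcal F'$ begins and ends in $V_\Delta$, and can be replaced by one step through $\Delta$. By minimality, $\mathcal F'=\mathcal F\setminus\{\Delta\}$.

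By (2), all of $\mathcal F'$ lies in one branch of $\Delta$, say that of $a$. So $v_0$ and $v_n$ lie in the two classes contained in $T_a$. Choose a variable $w(\Delta)$ in the third class. It lies outside $U_a$, and hence in no other $V_\Gamma$ with $\Gamma\in\mathcal F$. Make this choice for each $\Delta\in\mathcal F$. We claim:

(5) *If $w(\Delta)\in T_j$, then $T_j$ contains no other $w(\Gamma)$, and the sets $V_\Gamma$, $\Gamma\in\mathcal F$, are connected through variables outside $T_j$.*

For $j$ lies in the branch of $b$ or of $c$, say $b$, and so $T_j\cap U_a\subset T_a\cap T_b$. Thus $T_j$ omits one of $v_0,v_n$. It also omits all of $U_a\setminus V_\Delta$, which contains the other $w(\Gamma)$ and the variables connecting $\mathcal F'$. This proves (5).

Let the variable $w(\Delta)$ take a value $\xi_\Delta=\pm1$. For every other variable $i$, let $S_i$ consist of the sign vectors $(x_{i\Delta})$ with product 1, indexed by those $\Delta\in\mathcal F$ for which $i\in V_\Delta$. Put

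$$\chi_\Delta=\pm\prod_{i\in V_\Delta,\ i\ne w(\Delta)}x_{i\Delta},$$

with the minus sign for exactly one $\Delta$. Then $\prod\chi_\Delta=-1$.

Since $V_\Delta\subset T_b\cup T_c$, we can write $\chi_\Delta=\chi'_\Delta\chi''_\Delta$, where the factors are signs depending only on $E_bp$ and $E_cp$ respectively. As $w(\Delta)\in T_b\cap T_c$, the function

$$s=\sum_{\Delta\in\mathcal F}\xi_\Delta(\chi'_\Delta+\chi''_\Delta)$$

is a sum. For the five-set example of §3, it is the expression of Clauser, Horne, Shimony and Holt [11].

A term vanishes when $\chi_\Delta=-1$, and otherwise equals $\pm2$. Hence $\|s\|=A=2(|\mathcal F|-1)>0$. Let $P$ consist of all signed points with $\sigma s(p)=A$.

If $T_j$ contains no $w(\Delta)$, reversing all the $\xi$'s gives a $j$-partner. If it contains $w(\Delta)$, use (5) to change variables outside $T_j$ until $\chi_\Delta$ is the only negative $\chi$. Then choose the other $\xi$'s to give $s$ the required sign. Thus $P$ is a trap. ∎

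*Completion of the proof of Theorem 1.* If the pattern is not tame, then Lemma 9 or Lemma 10 applies, and Lemma 1 gives (c).

If it is tame, Lemma 7 excludes both constructions, so $G$ is a cactus with no knot. In particular, tameness can be tested on $G$ alone. If the pattern is not acyclic, $G$ has a triangle. Choose one variable from each of its classes, and let all other $S_i$ be single points. Each two of the chosen variables lie in some $T_j$, and by (2) no $T_j$ contains all three. So the pair of Lemma 4 is a pair for this pattern, and the lower bound in (b) follows as in Theorem 2. ∎

*Proof of the Corollary.* For $r=1$, every tree is a join graph. For $r\ge2$, every set other than $T_j$ has a variable outside $T_j$, and any two such variables lie in a common set. Hence the pattern is inseparable, and Lemma 9 applies when $k\ge4$. ∎

**8. Further discussion of the tame case.** The exponent in Theorem 1(b) cannot in general be lowered.

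THEOREM 3. *For each $t\ge1$ there is a pattern, having a cactus with $t$ triangles and no knot, for which $\rho_N\ge c(\log N/\log\log N)^t$ for some $c>0$ and all large $N$.*

*Proof.* We first construct a sum for the triangular pattern. Let $L$ be large, and put

$$b=2L^t+1,\qquad q=b^L-1,\qquad n=(b-1)L,\qquad n'=n-(b-1).$$

Let $\ell(u)$ be the sum of the base $b$ digits of the least nonnegative residue of $u$ modulo $q$. Cyclic carrying shows that $\ell$ is subadditive, and $\ell(u)+\ell(-u)=n$ for $u\not\equiv0$. Hence

$$\kappa(u,v)=\min\{\ell(v-u),n'\}$$

satisfies the triangle inequality.

Let $x$ range over the even residues and $y$ over the odd ones. Let $w$ range over the closed walks $u_0u_1\cdots u_bu_0$, where $u_i=u_0+ib^a$ and $0\le a<L$. These walks alternate in parity. Define

$$\pi_w(v)=\min_{0\le i\le b}\big[\kappa(u_i,v)-in'/b\big].$$

Then $\pi_w(v)-\pi_w(u)\le\kappa(u,v)$. Since $\kappa(u_j,u_i)=n'$ for $j>i$, we have $\pi_w(u_i)=-in'/b$. So along each step $uv$ of $w$, the difference $\pi_w(v)-\pi_w(u)$ falls short of $\kappa(u,v)$ by at most $1+n'/b\le L$. Put

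$$s(x,y,w)=\frac1n\big[\kappa(y,x)-\kappa(x,y)+2\pi_w(y)-2\pi_w(x)\big].$$

Then $|s|\le[\kappa(x,y)+\kappa(y,x)]/n\le1$. Let $I(x,y)$ be 1 if $y-x\equiv\pm b^a$ for some $a$, and 0 otherwise. Where $I=1$ we have $|s|\le1-\delta$, with $\delta=(b-2)/n<1/L$.

Let $P$ consist of the points $(x,y,w)$ for which $xy$ is a step of $w$, with sign $+1$, and those for which $yx$ is a step, with sign $-1$. Each vertex of $w$ is both entered and left, and the reverse of any step is a step of some such walk. So $P$ is a trap. On it, $I=1$ and

$$\sigma s\ge1-\delta-2L/n=1-\delta-L^{-t}.$$

Now take variables $x_i,y_i,w_i$ for $1\le i\le t$, and let $D_i=\{x_j,y_j:j<i\}$. The pattern consists of

$$B_i=D_i\cup\{x_i,w_i\},\qquad C_i=D_i\cup\{y_i,w_i\}\quad(i\le t),\qquad B_{t+1}=D_{t+1}.$$

The triangles $B_iC_iB_{i+1}$ form a cactus, the $i$th having classes $\{x_i\},\{y_i\},\{w_i\}$. In any family of them, the one of largest index is not tied, so there is no knot.

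The sum

$$\sum_{i=1}^t\delta^{i-1}s(x_i,y_i,w_i)\prod_{j<i}I(x_j,y_j)$$

has norm at most 1, by induction on $t$. The points whose $t$ triples all belong to $P$ with a common sign form a trap. On this trap the signed value of the sum is at least

$$(1-\delta-L^{-t})(1+\delta+\cdots+\delta^{t-1})\ge1-3L^{-t}.$$

By Lemma 1, $\rho_N\ge\frac23L^t-1$ whenever $N\ge Lb^L$. Since $\log(Lb^L)=O(L\log L)$, the theorem follows. ∎

Although the triangular pattern admits no constant, leveling does recognize its continuous sums.

THEOREM 4. *If $z=f(x,y)+g(y,w)+h(w,x)$ on the closed unit cube, with $f,g,h$ continuous, then $M[z]=0$.*

*Proof.* A leveling step replaces $f$ by minus the midrange over $w$ of $g(y,w)+h(w,x)$, and similarly for $g$ and $h$. So, as in [1, §6], the summands keep a common modulus of continuity in each variable. Given $\theta>0$, divide each axis into $N$ cells such that moving one variable within a cell changes any summand of any $z_n$ by at most $\theta$.

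Let $d=\lceil\log_2 3N\rceil$. Apply Lemma 2 with depth $d+1$, taking $e=0$ in its proof, so that $s$ is one of the $z_n$. Put $A=M[z]+\epsilon$ and $\eta=2\epsilon$. This depth suffices to repeat the proof of Lemma 5 with $n=3$, starting from an element of $P_0$ and seeking three positions in one cell. Each of the three pieces is closed by moving its last vertex to its first, at a cost of at most $\theta$. We obtain

$$6A\le2A+3(d+2)\eta+3\theta.$$

Let $\epsilon\to0$ and then $\theta\to0$. ∎

Continuity is needed here. For $z=\psi(y-x)+\psi(w-y)+\psi(x-w)$, the points whose coordinates are distinct modulo 1, taken with the sign of $z$, form a trap. Hence $M[z]=1$.

Two questions remain open. We have not found the exact order of $\rho_N$ for each individual tame pattern with more than one triangle. Nor do we know whether the extreme ratios persist when $z$ is subjected to a small generic perturbation.

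**References**

1. S. P. Diliberto and E. G. Straus, *On the approximation of a function of several variables by the sum of functions of fewer variables*, Pacific J. Math. 1 (1951), 195–210.
2. G. Aumann, *Über approximative Nomographie. II*, Bayer. Akad. Wiss. Math.-Nat. Kl. S.-B. (1959), 103–109.
3. G. Aumann, *Über approximative Nomographie. IV*, ibid. (1962).
4. V. A. Medvedev, *Refutation of a theorem of Diliberto and Straus*, Math. Notes 51 (1992), 380–381.
5. A. Kh. Asgarova and V. E. Ismailov, *On the Diliberto–Straus algorithm for the uniform approximation by a sum of two algebras*, arXiv:1603.07073.
6. V. Voráček and T. Werner, *Convergence of some convex message passing algorithms to a fixed point*, Proc. ICML (2024); arXiv:2403.07004.
7. T. Werner, *On coordinate minimization of convex piecewise-affine functions*, arXiv:1709.04989.
8. N. N. Vorob'ev, *Consistent families of measures and their extensions*, Theory Probab. Appl. 7 (1962), 147–163.
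9. C. Beeri, R. Fagin, D. Maier and M. Yannakakis, *On the desirability of acyclic database schemes*, J. ACM 30 (1983), 479–513.
10. A. Atserias and P. G. Kolaitis, *Consistency, acyclicity, and positive semirings*, arXiv:2009.09488.
11. J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt, *Proposed experiment to test local hidden-variable theories*, Phys. Rev. Lett. 23 (1969), 880–884.
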